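# Metric entropy of $\ell_q$-hulls for $0<q\le 1$ by randomized rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Gao, Ing and Yang on the metric entropy of the $\ell_q$-hull of $M$ functions in $L^p$, for all $0<q\le 1\le p<\infty$. For the upper bound, the coefficients are rounded at random to a single grid and the possible outcomes are counted. The matching lower bound comes from one family of codewords. No earlier entropy or approximation estimate is used.

---

The accuracy with which a sparse combination of many predictors can be learned is governed by the metric entropy of the set of such combinations. Fix $0<q\le 1\le p<\infty$ and a $\sigma$-finite measure $\nu$, and write $\|\cdot\|$ for the norm of $L^p(\nu)$. Given a dictionary $f_1,\dots,f_M\in L^p(\nu)$ and $\theta\in\mathbb R^M$, put

$$
f_\theta=\sum_{j=1}^M\theta_jf_j,\qquad \|\theta\|_q=\Big(\sum_{j=1}^M|\theta_j|^q\Big)^{1/q},\qquad \mathcal F_q=\{f_\theta:\|\theta\|_q\le1\}.
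$$

Let $N_\varepsilon$ be the least size of an $\varepsilon$-net of the $\ell_q$-hull $\mathcal F_q$ that is contained in $\mathcal F_q$.

Gao, Ing and Yang [5, Theorem 1] found the largest possible order of $\log N_\varepsilon$ (see [1] for $q=1$ and [17] for $p=2$). They first cover the $\ell_q$-ball by small $\ell_1$-balls, quoting the extension of Schütt's theorem [15] given in [3]. That result itself needs both volumetric and combinatorial arguments; see [8]. They then cover each piece by Maurey's sampling method [13] and balance the two coverings. Temlyakov [16] gave a second proof of the upper bound for $p>1$. He obtains $m$-term approximations by treating large and small coefficients separately, and turns them into a net through a dyadic multiscale construction.

The proof below has one stage and one scale. It rests on the observation that, because $t^q$ is concave, unbiased rounding to a grid does not increase $\sum_j|\theta_j|^q$ on average. This one fact controls both the rounding error and the number of grid points needed.

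The tools are not new. Randomized rounding goes back to [14]. The closest work in method is [7,11], where it is combined with a lattice point count to discretize the Euclidean sphere. Bounding a random error by the type inequality is Maurey's idea, and lattice points are counted with exponential weights in [4,12]. Our lower bound uses the dictionaries of [5] and Gilbert's counting argument [6], which was applied to sparse vectors in [9] and, in block form, in [2].

Section 1 proves the upper bound and Section 2 proves its sharpness. Together they give Theorem 1 of [5].

## 1. Metric entropy upper bound under the $L^p$ norm

Set $r=\min(2,p)$ and $\alpha=1/q-1/r\ge0$, so that $1/\alpha=rq/(r-q)$ when $\alpha>0$. For $0<\varepsilon<1$, define

$$
H(\varepsilon)=\begin{cases}\varepsilon^{-1/\alpha}\log(1+M^{\alpha}\varepsilon)&\text{if }\varepsilon>M^{-\alpha},\\[2pt] M\log(1+M^{-\alpha}\varepsilon^{-1})&\text{if }\varepsilon\le M^{-\alpha}.\end{cases}
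$$

If $\alpha=0$, that is, $p=q=1$, only the second case occurs. We abbreviate $u=M^\alpha\varepsilon$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $p$ and $q$.

**Theorem 1.** *If $\|f_j\|\le1$ for all $j$, then $\log N_\varepsilon\lesssim H(\varepsilon)$ for every $0<\varepsilon<1$.*

**Remark.** The only property of $L^p$ we need is its type inequality [10, Section 9.2], which is also used in [5]. There is a constant $K$, depending only on $p$, such that independent, bounded, mean zero real random variables $Y_j$ satisfy

$$
\mathbb E\Big\|\sum_jY_jf_j\Big\|^r\le K\sum_j\mathbb E|Y_j|^r. \tag{1}
$$

Indeed, symmetrization and Khintchine's inequality bound the left side by $K\,\mathbb E\|(\sum_j|Y_jf_j|^2)^{1/2}\|^r$. Since $r\le2$, this is at most $K\,\mathbb E\|\sum_j|Y_jf_j|^r\|_{L^{p/r}}$, and the triangle inequality in $L^{p/r}$ gives (1).

We begin with the rounding step. Let $A=(6K)^{1/r}$.

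**Lemma 1.** *Let $n>0$, and let $x\in\mathbb R^M$ satisfy $\sum_j|x_j|^q\le n$. Then there is $z\in\mathbb Z^M$ with*

$$
\sum_j|z_j|^q\le3n\qquad\text{and}\qquad\|f_z-f_x\|\le A\min(n,M)^{1/r}.
$$

**Proof.** Choose $Z_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ independently, with $\mathbb EZ_j=x_j$. Since $Z_j$ does not change sign, $\mathbb E|Z_j|=|x_j|$, and Jensen's inequality gives $\mathbb E|Z_j|^q\le|x_j|^q$. Since $|Z_j-x_j|\le1$ and $q\le1\le r$,

$$
|Z_j-x_j|^r\le|Z_j-x_j|^q\le\min\big(1,\ |Z_j|^q+|x_j|^q\big).
$$

Summing over $j$ and using (1), we get

$$
\mathbb E\sum_j|Z_j|^q\le n,\qquad \mathbb E\|f_Z-f_x\|^r\le2K\min(n,M).
$$

By Markov's inequality, each of these two random variables exceeds three times the stated bound with probability at most $1/3$. Hence there is an outcome for which neither does. $\square$

**Proof of Theorem 1.** Let $S\subset\mathcal F_q$ have all its pairwise distances greater than $\varepsilon$, and let $n>0$ satisfy

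$$
2A\,n^{-1/q}\min(n,M)^{1/r}\le\varepsilon. \tag{2}
$$

By Lemma 1 with $x=n^{1/q}\theta$, each $f_\theta\in S$ is within $\varepsilon/2$ of $n^{-1/q}f_z$ for some $z\in\mathbb Z^M$ with $\sum_j|z_j|^q\le3n$. No two members of $S$ can share the same $z$. So for every $\lambda>0$,

$$
|S|\le\sum_{z\in\mathbb Z^M}e^{\lambda(3n-\sum_j|z_j|^q)}=e^{3\lambda n}\big(1+2\sigma(\lambda)\big)^M,\qquad\text{where }\sigma(\lambda)=\sum_{i=1}^\infty e^{-\lambda i^q}.
$$

Comparison with an integral gives $\sigma(\lambda)\le G\lambda^{-1/q}$, with $G=\int_0^\infty e^{-t^q}dt<\infty$. A set $S$ of largest size is an $\varepsilon$-net contained in $\mathcal F_q$, so

$$
\log N_\varepsilon\le3\lambda n+M\log\big(1+2\sigma(\lambda)\big). \tag{3}
$$

(i) If $u>1$, take $n=(2A/\varepsilon)^{1/\alpha}$, which satisfies (2), and $\lambda=1+\alpha^{-1}\log u$. Since $\lambda\ge1$, we have $\sigma(\lambda)\le e^{1-\lambda}\sigma(1)\le Gu^{-1/\alpha}$. Thus (3) gives

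$$
\log N_\varepsilon\le3\lambda n+2G\varepsilon^{-1/\alpha}\lesssim\varepsilon^{-1/\alpha}\log(1+u).
$$

(ii) If $u\le1$, take $n=(2AM^{1/r}/\varepsilon)^q$, which satisfies (2), and $\lambda=M/n$. Then $\lambda^{-1/q}=2A/u$, and (3) gives

$$
\log N_\varepsilon\le3M+M\log(1+4AG/u)\lesssim M\log(1+1/u).\qquad\square
$$

## 2. A matching lower bound

For $p\le2$, let $f_1,\dots,f_M\in L^p[0,1]$ have norm one and disjoint supports. For $p>2$, let them be the first $M$ Rademacher functions, which have norm one and are orthonormal in $L^2[0,1]$. In both cases,

$$
\|f_\theta\|\ge\|\theta\|_r\qquad\text{for all }\theta\in\mathbb R^M. \tag{4}
$$

**Theorem 2.** *For this dictionary, $\log N_\varepsilon\gtrsim H(\varepsilon)$ for $0<\varepsilon<1/32$. For any $\varepsilon_0<1$, the same bound holds for $0<\varepsilon\le\varepsilon_0$, with a constant that also depends on $\varepsilon_0$.*

**Remark.** Sharpness has to be understood with $\varepsilon$ bounded away from 1. This restriction is stated in [17] and is implicit in the construction of [5]. For example, when $p=q=1$, the $2M+1$ functions $0$ and $\pm f_j/(2M)$ form a $(1-\frac1{2M})$-net for every dictionary, whereas $H(\varepsilon)\ge M\log2$.

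**Proof.** Let $k,b,L$ be positive integers with $kb\le M$, and fix $k$ disjoint blocks of $b$ indices each. Call $\theta$ a *word* if it vanishes outside the blocks and has exactly one nonzero entry in each block, taken from $\{ik^{-1/q}/L:1\le i\le L\}$. There are $(bL)^k$ words, and all of them satisfy $\|\theta\|_q\le1$.

If two words $\theta,\theta'$ differ in more than $k/2$ blocks, then by (4),

$$
\|f_\theta-f_{\theta'}\|>(k/2)^{1/r}k^{-1/q}/L\ge k^{-\alpha}/(2L).
$$

At most $2^k(bL)^{k/2}$ words differ from a given word in $k/2$ or fewer blocks: choose those blocks, then their contents. Hence a ball of radius $\rho\le k^{-\alpha}/(4L)$ contains $f_\theta$ for at most that many words $\theta$. Therefore

$$
\log N_\rho\ge\frac k2\log\frac{bL}4\qquad\text{whenever }kb\le M\text{ and }4Lk^\alpha\rho\le1. \tag{5}
$$

Let $0<\varepsilon<1$ and $u=M^\alpha\varepsilon$. We apply (5) with $\rho=\varepsilon/32$, using $2\lfloor t\rfloor\ge\max(2,t)$ for $t\ge1$.

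(i) If $u>1$, take $k=\lfloor\varepsilon^{-1/\alpha}\rfloor$, $b=\lfloor u^{1/\alpha}\rfloor$ and $L=8$. This gives $\log N_{\varepsilon/32}\ge\frac k2\log(2b)\gtrsim H(\varepsilon)$.

(ii) If $u\le1$, take $k=M$, $b=1$ and $L=8\lfloor1/u\rfloor$. This gives $\log N_{\varepsilon/32}\ge\frac M2\log(2\lfloor1/u\rfloor)\gtrsim H(\varepsilon)$.

Now write

$$
H(\varepsilon)=\min(M,\varepsilon^{-1/\alpha})\,\log\big(1+\max(u,1/u)\big), \tag{6}
$$

where the first factor is $M$ if $\alpha=0$. This form shows that $H(\varepsilon)\gtrsim H(\varepsilon/32)$, and the first assertion follows.

It remains to consider $1/32\le\varepsilon\le\varepsilon_0$. If $\alpha=0$, then $\mathcal F_q$ is the unit ball of an $M$-dimensional space. Comparing volumes gives $\log N_\varepsilon\ge M\log(1/\varepsilon_0)$, while $H(\varepsilon)\le M\log33$.

If $\alpha>0$, then $H(\varepsilon)\lesssim\log(2M)$ by (6). By (4), a net point $f_\theta$ within $\varepsilon_0$ of $\pm f_j$ has $\pm\theta_j\ge1-\varepsilon_0$. Since $\|\theta\|_1\le1$, it is that close to at most $\min(M,(1-\varepsilon_0)^{-1})$ of these $2M$ functions. Thus $N_\varepsilon\ge\max(2,\,2M(1-\varepsilon_0))$, so $\log N_\varepsilon\ge c\log(2M)$ with $c>0$ depending only on $\varepsilon_0$. $\square$
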